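# Critical dimensions and a universal profile in consensus-based optimization with superlinear drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superlinear drift makes part of a consensus-based optimization swarm collapse onto the consensus point. We ask what becomes of the particles that stay outside this condensate. For the mean-field equation with anisotropic noise and a fixed consensus point, we show that in logarithmic coordinates they form a Fisher–KPP front. After an explicit rescaling, which includes Bramson's logarithmic delay, their density converges to a power-tailed profile that is the same for all initial data and in all dimensions. We also determine the large-time size of every moment up to constant factors. A condensate forms for every exponent of the drift. The classical condition $\sigma^2<2\lambda$ for exponential decay of the variance remains sharp for $d\le4$, is replaced by an explicit weaker condition for $5\le d\le26$, and disappears for $d\ge27$.

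**Keywords:** Consensus-based optimization, superlinear drift, condensation, Fisher–KPP fronts, self-similar profile, critical dimension

## 1 Introduction

Interacting particle systems are a rich source of gradient-free methods for global optimization, and their mean-field limits open these methods to analysis. In consensus-based optimization (CBO) [1, 2, 3], each particle drifts towards a consensus point $x_\gamma$, the mean of the swarm weighted by $e^{-\gamma\mathcal F}$, where $\mathcal F$ is the cost. It explores through a noise that vanishes at that point. Let $\lambda$ and $\sigma$ be the strengths of drift and noise, and let $\mathcal V(t)$ be the mean square distance from a fixed consensus point, which we call the variance. With the anisotropic noise of [2], $\mathcal V(t)=\mathcal V(0)e^{-(2\lambda-\sigma^2)t}$ in every dimension, so the variance decays only if $\sigma^2<2\lambda$.

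Franceschi, Pareschi and Zanella [4] proposed to strengthen the drift where the swarm is dense, as in the Kaniadakis–Quarati model for bosons [5]. With anisotropic noise and $K\equiv1$ in their notation, the mean-field equation is

$$
\partial_tf=\lambda\nabla\cdot\big[(x-x_\gamma)f(1+\beta f^\alpha)\big]+\frac{\sigma^2}{2}\sum_{j=1}^d\partial_{x_j}^2\big[(x-x_\gamma)_j^2f\big].\tag{1}
$$

Identifying $x_\gamma$ with the minimizer, they obtain loss of $L^2$ regularity for $d=1$ and $\alpha>2$. They suggest that the new drift relaxes the condition $\sigma^2<2\lambda$, and that a threshold like $\alpha>2/d$ may harm the method in high dimension. Partly for this reason, they replace the density in the drift by its one-dimensional marginals.

For constant diffusion, blow-up was proved in [6]. Continuation beyond blow-up and relaxation to equilibrium were established in [7] for $d=1$ and in [8] for radial data, and a recent numerical treatment is given in [9]. The equation without diffusion is studied in [10], and consensus models whose diffusion vanishes at the ends of an interval in [11, 12]. In the Kompaneets equation the diffusion degenerates where the condensate forms, as in (1), and condensation appears as an outflux [13, 14]. Except for [10], these models have integrable equilibrium densities that describe the uncondensed particles. Equation (1) has none.

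In this work we ask what takes their place. We fix $x_\gamma=0$, continue the solution beyond blow-up, and denote by $f$ its density outside the condensate. Put

$$
q=\frac{\sigma}{\sqrt{2(\lambda+\sigma^2)}},\qquad c_*=\Big(\sqrt{\lambda+\sigma^2}-\frac{\sigma}{\sqrt2}\Big)^2,\qquad \rho(t)=t^{-\frac{q(d+2)}{2d}}e^{-c_*t}.
$$

We prove that, in each orthant, $f(\rho(t)x,t)$ converges to $\varphi(|x_1\cdots x_d|)$, up to normalization and a dilation (Theorem 3). The profile $\varphi$ depends only on $\alpha$ and $q$. It behaves like $s^{-1/(1+\alpha)}$ at zero and like $s^{-1/q}\log s$ at infinity.

We also find the exact order of all moments (Theorem 1). In particular, the variance decays at the rate

$$
\omega_d=2\lambda-\sigma^2+\tfrac12\Big(\sqrt{2d(\lambda+\sigma^2)}-\sigma\sqrt{d+8}\Big)_+^2,\tag{2}
$$

whatever the values of $\alpha,\beta>0$. High dimension therefore helps. The drift allows more noise than classical CBO exactly when $d\ge5$, and arbitrary noise exactly when $d\ge27$ (Theorem 2).

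The starting point is that the CBO noise commutes with dilations. The mass lying beyond a point, on the ray through that point, then solves a closed equation with a comparison principle. This replaces the radial partial mass function of [8], from which we also take the idea of continuation by truncation. In logarithmic coordinates the closed equation is of Fisher–KPP type, with an absorption that depends on the gradient and with unbounded solutions.

For the classical KPP equation, the logarithmic delay is due to Bramson [15] and, for $d\ge2$, to Gärtner [16]. We borrow from [17, 18, 19] the strategy of comparing with a linear Dirichlet problem ahead of the front; see [20] for bounded fronts with a Burgers term. The change of regime in the moments is analogous to the freezing transition of Derrida and Spohn [21]. These results do not cover our equation, and we prove the estimates that we need.

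Section 2 constructs the solution and Section 3 locates its front. Section 4 treats the moments and the critical dimensions, and Section 5 the profile. Section 6 draws the consequences for the marginal-based method, and Section 7 lists what remains open.

## 2 The superlinear CBO model beyond blow-up

We work under the following assumptions.

- **(H1)** $d\ge1$, the parameters $\lambda,\sigma,\alpha,\beta$ are positive, and $x_\gamma\equiv0$.
- **(H2)** The initial datum $f_0$ is a continuous probability density with compact support.

If $f_0$ and $\mathcal F$ are even, the solution constructed below is even and its weighted mean is zero. In that case it also solves the self-consistent problem.

We write $X\asymp Y$ if $cY\le X\le CY$ for all large times. Constants may depend on the parameters and on $f_0$. From parabolic theory [22] we use existence for Lipschitz nonlinearities, interior estimates, Green's formula in a half-space, and the maximum principle for operators with bounded coefficients and functions of at most exponential growth.

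### 2.1 Logarithmic variables

The coordinate hyperplanes are invariant, so we treat each open orthant separately. We call an orthant *occupied* if $f_0$ does not vanish identically on it. Let $\mathbf 1=(1,\dots,1)$, $\nu=\mathbf 1/\sqrt d$, and

$$
r=d(\lambda+\sigma^2),\qquad b=\lambda+\tfrac32\sigma^2,\qquad k=\frac{\sqrt{2r}}{\sigma},\qquad A=\Big(\frac{\lambda\beta k\sqrt d}{r}\Big)^{1/\alpha}.
$$

Note that $q=\sqrt d/k\in(0,1)$. With $y_j=\log|x_j|$ we have $\partial_{x_j}^2(x_j^2f)=(\partial_{y_j}+1)(\partial_{y_j}+2)f$ and $\nabla_x\cdot(xh)=(d+\mathbf 1\cdot\nabla_y)h$. In the variables $\tau=rt$, $z=k(y+bt\mathbf 1)$ and $u=Af$, equation (1) becomes

$$
\mathcal Lu=-\mathcal D(u^{1+\alpha}),\qquad \mathcal L=\partial_\tau-\Delta-1,\qquad \mathcal D=-(\partial_\nu+q).\tag{3}
$$

For $p\in[0,\infty)^d$ let $M_p(t)=\int\prod_j|x_j|^{p_j}f\,dx$. The contribution of one orthant to $M_p(t)$ is

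$$
A^{-1}k^{-d}e^{-b(d+\mathbf 1\cdot p)t}J_\theta(rt),\qquad J_\theta(\tau)=\int e^{\theta\cdot z}u\,dz,\qquad \theta=\frac{\mathbf 1+p}{k}.\tag{4}
$$

Here $\theta\cdot\nu\ge q$, with equality only for $p=0$.

Define $I_\mu h(z)=\int_0^\infty e^{\mu s}h(z+s\nu)\,ds$. This operator preserves order and commutes with translations, and $I_q$ inverts $\mathcal D$. By Fubini's theorem,

$$
I_\mu I_{\mu'}=\frac{I_\mu-I_{\mu'}}{\mu-\mu'},\qquad \int e^{\theta\cdot z}I_\mu h\,dz=\frac{1}{\theta\cdot\nu-\mu}\int e^{\theta\cdot z}h\,dz\quad(\theta\cdot\nu>\mu).\tag{5}
$$

The function $w=I_qu$ is a multiple of the mass $\int_1^\infty s^{d-1}f(sx,t)\,ds$ beyond $x$. Applying $I_q$ to (3) gives the closed equation

$$
\mathcal Lw=-(\mathcal Dw)^{1+\alpha},\qquad u=\mathcal Dw.\tag{6}
$$

### 2.2 Continuation beyond blow-up

Let $g_n(s)=s^{1+\alpha}$ on $[0,n]$, continued by its tangent for $s>n$ and by zero for $s<0$. It is convex, Lipschitz and nondecreasing in $n$. For $s\ge0$ and $\hat s=\min(s,n)$,

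$$
s\hat s^\alpha\le g_n(s)\le s^{1+\alpha},\qquad g_n'(s)=(1+\alpha)\hat s^\alpha,\qquad sg_n'(s)-g_n(s)=\alpha\hat s^{1+\alpha}.\tag{7}
$$

The datum $u_0$ is bounded, continuous and supported in $\{z:z_j\le L\text{ for all }j\}$ for some $L$. The truncated equation $\mathcal Lu=-\mathcal Dg_n(u)$ has a unique solution $u^n$ that is bounded on finite time intervals, and it is classical for $\tau>0$. Set $w^n=I_qu^n$.

We may read the truncated equation as a linear one with bounded coefficients, and compare $u^n$ with multiples of $e^{C\tau-\eta\cdot z}$ for $\eta\in\{0,N\}^d$. For every $N>0$ and $\mu\ge q\sqrt d$ this gives

$$
0\le u^n\le Ce^{-N\sum_j(z_j)_+},\qquad 0\le w^n\le Ce^{-\mu\max_jz_j},\tag{8}
$$

where $C$ depends on $n$, $N$, $\mu$ and the time interval. Integrating Duhamel's formula against $e^{q\nu\cdot z}$, and using $(1+q^2)r=db$, shows that the corresponding function $f^n$ is a probability density. Applying $I_q$ to Duhamel's formula gives

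$$
\mathcal Lw^n+g_n(\mathcal Dw^n)=0.\tag{9}
$$

Since $g_n$ is Lipschitz, (9) has a comparison principle. In particular, $w^n$ decreases to a limit $w$.

We claim that, with $C_0=\max(1,\|u_0\|_\infty)$ and $C_1=(1+q)/\alpha$,

$$
u^n\le C_1w^n+C_0\qquad\text{for }n\ge C_0.\tag{10}
$$

Drop the index $n$, and let $g'=g'(u)$, $\hat u=\min(u,n)$ and $\mathcal P=\partial_\tau-\Delta-g'\partial_\nu$. Then $\mathcal Pu=u+qg(u)$ and $\mathcal Pw=w-g(u)+g'(u+qw)$. By (7), the function $Y=u-C_1w-C_0$ satisfies

$$
\mathcal PY-(1+qg')Y=(1+qg')C_0-(q+C_1)\alpha\hat u^{1+\alpha}.
$$

Where $Y>0$ we have $\hat u\ge C_0\ge1$, so the right-hand side is at most $\hat u-\hat u^{1+\alpha}\le0$. The maximum principle gives $Y\le0$, which is (10).

By (10) and $w^n\le w^1$, the functions $u^n$ are locally bounded uniformly in $n$. By interior estimates they converge locally uniformly, for $\tau>0$, to $u=\mathcal Dw\ge0$. The limit solves (3) and (6) classically and satisfies (10). Moreover $w=I_qu$, because the part $s>S$ of the integral $I_qu^n$ is at most $e^{qS}w^1(z+S\nu)$, which tends to zero by (8).

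In the original variables, (8) for $w^1$ and (10) give $f^n\le C(1+|x|^{-d})$ uniformly in $n$. Mass can therefore concentrate only at the origin. By (5) and monotone convergence, the moments with $p\ne0$ converge, which also gives tightness. We have obtained the following.

**Proposition 1.** *For every $t>0$, the densities $f^n(\cdot,t)$ converge narrowly to*

$$
f(\cdot,t)\,dx+(1-M_0(t))\,\delta_0,
$$

*where $f$ solves (1) classically off the coordinate hyperplanes. The moments of $f^n$ with $p\ne0$ converge to $M_p(t)$.*

As long as (1) has a bounded solution, that solution equals $f^n$ for large $n$, and hence equals $f$. From now on we fix an occupied orthant.

## 3 Location of the condensation front

Set $\ell=(d+2)/2$, $R(\tau)=2\tau-\ell\log\tau$ and $\zeta=|z|-R(\tau)$. Our barriers are built on

$$
E=\tau^{-\ell}e^{\tau-|z|^2/4\tau}=\exp\Big(-\zeta-\frac{(\zeta-\ell\log\tau)^2}{4\tau}\Big).
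$$

Since $\mathcal L(\tau E)=0$, for $h=h(\zeta,\tau)$ we have

$$
\frac{\mathcal L(Eh)}{E}=h_\tau-h_{\zeta\zeta}+\frac{\zeta h_\zeta-h}{\tau}+\Big(\frac{\ell(1-\log\tau)}{\tau}-\frac{d-1}{|z|}\Big)h_\zeta.
$$

Take $h_\pm=(1\mp\tau^{-1/8})(\zeta\pm\sqrt\zeta)$. For $\zeta\ge1$ and large $\tau$, using $\zeta-\sqrt\zeta\ge(\zeta-1)/2$, we get

$$
\pm\frac{\mathcal L(Eh_\pm)}{E}\ge\frac{1}{16}\tau^{-9/8}\zeta+\frac15\zeta^{-3/2}-C\frac{\log\tau}{\tau}\sqrt\zeta.
$$

The weighted arithmetic–geometric mean inequality gives $\tau^{-9/8}\zeta+\zeta^{-3/2}\ge\tau^{-9/10}\sqrt\zeta$. Hence there is $\tau_0$ such that

$$
\pm\mathcal L(Eh_\pm)\ge\tfrac18\zeta^{-3/2}E\qquad\text{for }\zeta\ge1,\ \tau\ge\tau_0.\tag{11}
$$

We also require $R(\tau)\ge\max(\tau,\sqrt d)$ for $\tau\ge\tau_0$.

### 3.1 Lower bound

Choose a nonzero $\phi\in C_c^2$ with $0\le\phi\le I_qu_0$ and $|\mathcal D\phi|^{1+\alpha}\le\phi$. A small multiple of a high power of a bump function will do. By Jensen's inequality, $v=e^{\tau\Delta}\phi$ satisfies

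$$
\mathcal Lv=-v\le-|\mathcal Dv|^{1+\alpha}.
$$

It is thus a subsolution of (9) for every $n$, and $w^n\ge v>0$ for $\tau>0$. In particular,

$$
w^n(z,\tau_0+1)\ge c(1+|z|)e^{-|z|^2/4\tau_0}.
$$

For $\zeta\ge1$ we have $|\mathcal D(Eh_-)|\le C\zeta^2E$ and $E\le e^{-\zeta}$. For small $\varepsilon$, therefore,

$$
g_n\big(\mathcal D(\varepsilon Eh_-)\big)\le(C\varepsilon\zeta^2E)^{1+\alpha}\le\tfrac\varepsilon8\zeta^{-3/2}E.
$$

By (11), $\varepsilon Eh_-$ is a subsolution in $\{\zeta>1\}$, and it vanishes on $\{\zeta=1\}$. Decreasing $\varepsilon$ to order the data at time $\tau_0$, we obtain

$$
w^n(z,\tau+1)\ge\varepsilon(\zeta-\sqrt\zeta)E(z,\tau)\qquad\text{for }\zeta\ge1,\ \tau\ge\tau_0.\tag{12}
$$

The constant $\varepsilon$ does not depend on $n$, so (12) also holds for $w$.

### 3.2 Upper bound

Let $\chi$ be a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $U=\chi(\zeta)+(1-\chi(\zeta))Eh_+$. On $\{1\le\zeta\le3\}$, the function $Eh_+$ is bounded below, and it is bounded together with its derivatives. So for $\tau\ge\tau_0$,

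$$
\mathcal LU\ge-C\,\mathbb 1_{\{\zeta\le2\}},\qquad U\ge c\ \text{ on }\{\zeta\le3\},\qquad U\le C\min\{1,(1+\zeta_+)E\}.\tag{13}
$$

Behind the front $w$ is unbounded, so $U$ cannot dominate it. We correct this by integrating along rays. Let $q_0=q/(1+\alpha)$, $q_1>q$, $\delta\in(0,1]$, and

$$
\bar u=B(I_{q_0}+\delta I_{q_1})U,\qquad \bar w=I_q\bar u.
$$

We claim that $\bar w$ is a supersolution of (9) if $B$ is large, independently of $\delta$, and $n$ is large in terms of $\delta$. By (5) and (13),

$$
\mathcal L\bar w\ge-CB(I_q+\delta I_{q_1})\mathbb 1_{\{\zeta\le2\}}.
$$

If the half-line $\{z+s\nu:s\ge0\}$ misses the ball $\{\zeta\le2\}$, the right-hand side vanishes and there is nothing to prove. Otherwise, let $s_1$ be the last value of $s$ in the ball. Since $U\ge c$ for $s\in[s_1,s_1+1]$,

$$
\mathcal L\bar w\ge-CB\big(e^{qs_1}+\delta e^{q_1s_1}\big),\qquad \bar u\ge cB\big(e^{q_0s_1}+\delta e^{q_1s_1}\big).
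$$

If $\bar u\le n$, then $g_n(\bar u)\ge(cB)^{1+\alpha}(e^{qs_1}+\delta e^{q_1s_1})$, because $(1+\alpha)q_0=q$. This suffices for large $B$. If $\bar u>n$, then $g_n(\bar u)\ge n^\alpha cB\delta e^{q_1s_1}$ by (7). This suffices once $n^\alpha c\delta\ge2C$, and the claim follows.

Since $g_n$ is superadditive on $[0,\infty)$, sums of translates of $\bar w$ are supersolutions too. Put

$$
\mathcal U(z,\tau)=\sum_{m\in\mathbb N_0^d}U(z+m-L\mathbf 1,\tau+\tau_0).
$$

By the Gaussian decay of $U$, this series and its ray integrals converge locally uniformly with their derivatives. Every $z$ in the support of $u_0$ has some $m$ with $|z+m-L\mathbf 1|\le\sqrt d$. Hence $u_0\le BI_{q_0}\mathcal U(\cdot,0)$ for large $B$, and comparison gives

$$
w^n\le BI_q(I_{q_0}+\delta I_{q_1})\,\mathcal U\qquad\text{for all large }n.\tag{14}
$$

Letting $n\to\infty$ and then $\delta\to0$, we conclude that

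$$
w\le BI_qI_{q_0}\,\mathcal U.\tag{15}
$$

## 4 Evolution of the moments

### 4.1 Large-time asymptotics

Fix $\theta\in(0,\infty)^d$ with $\theta\cdot\nu\ge q$. If $\theta\cdot\nu>q$, then (5) and (15) give

$$
J_\theta(\tau)=(\theta\cdot\nu-q)\int e^{\theta\cdot z}w\,dz\le\frac{B}{\theta\cdot\nu-q_0}\int e^{\theta\cdot z}\,\mathcal U\,dz.
$$

The inequality between the outer terms extends to $\theta\cdot\nu=q$: apply it to $\theta+\varepsilon\nu$ and use Fatou's lemma. Summing over $m$ yields

$$
J_\theta(\tau)\le C\int e^{\theta\cdot z}U(z,\tau+\tau_0)\,dz.
$$

For $\theta\cdot\nu>q$, estimate (12) gives

$$
J_\theta(\tau+1)\ge c\int_{\zeta\ge1}e^{\theta\cdot z}(\zeta-\sqrt\zeta)E\,dz.
$$

The mean of $e^{\theta\cdot z}$ over the sphere of radius $s$ is of order $(1+s)^{-(d-1)/2}e^{|\theta|s}$. Up to the bounded time shifts, both integrals are therefore of the order of

$$
e^{|\theta|R(\tau)}\int_2^\infty(\tau+\zeta)^{\frac{d-1}2}\,\zeta\,\exp\Big((|\theta|-1)\zeta-\frac{(\zeta-\ell\log\tau)^2}{4\tau}\Big)d\zeta.
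$$

The main contribution comes from bounded $\zeta$ if $|\theta|<1$, from $\zeta$ of order $\sqrt\tau$ if $|\theta|=1$, and from $\zeta=2(|\theta|-1)\tau+O(\sqrt\tau)$ if $|\theta|>1$. In the last case the powers of $\tau$ cancel. We find

$$
J_\theta(\tau)\asymp\begin{cases}e^{(1+|\theta|^2)\tau},&|\theta|>1,\\ \tau^{-1/2}e^{2\tau},&|\theta|=1,\\ \tau^{\frac{d-1}2}e^{|\theta|R(\tau)},&|\theta|<1.\end{cases}\tag{16}
$$

The lower bound for $\theta=q\nu$ follows from the Cauchy–Schwarz inequality $J_{q\nu}\ge J_{(q+\varepsilon)\nu}^2/J_{(q+2\varepsilon)\nu}$, with $q+2\varepsilon<1$. We now insert (16) in (4) and sum over the occupied orthants.

**Theorem 1.** *Assume (H1)–(H2). For $p\in[0,\infty)^d$, let $\theta=(\mathbf 1+p)/k$, and let $\Lambda_p=\sum_jp_j\big(\frac{\sigma^2}2(p_j-1)-\lambda\big)$ be the growth rate of $M_p$ in classical CBO. Then*

$$
M_p(t)\asymp e^{\Lambda_pt}\times\begin{cases}1,&|\theta|>1,\\ t^{-1/2},&|\theta|=1,\\ t^{\frac{d-1}2-\frac{d+2}2|\theta|}\,e^{-r(1-|\theta|)^2t},&|\theta|<1.\end{cases}
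$$

*In particular, the uncondensed mass satisfies $M_0(t)\asymp t^{(d-1)/2}\rho(t)^d$.*

Thus a Dirac mass appears in finite time for every $\alpha>0$ and every $\sigma>0$, and there is no threshold $\alpha=2/d$.

**Remark 1.** Condensation is never complete, since $w>0$. The moment inequality of [4] drives $\mathcal V$ to zero in finite time, but it applies only while all the mass is carried by a density. For the continued solution, $\mathcal V(t)>0$ for all $t$.

**Remark 2.** For $p\ne0$, take $\delta=1$ and $q_1\in(q,\theta\cdot\nu)$ in (14). The same proof shows that Theorem 1 holds for the bounded solution $f^n$, for each sufficiently large fixed $n$. The rates are therefore not an artefact of the singular limit.

### 4.2 Existence of critical dimensions

The variance is a sum of $d$ moments with $|\theta|=\sqrt{d+8}/k$. By Theorem 1, $t^{-1}\log\mathcal V(t)\to-\omega_d$, with $\omega_d$ given by (2). Write $s=\sigma^2/\lambda$. The superlinear drift improves the rate exactly when $|\theta|<1$, that is, when

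$$
(8-d)s<2d.\tag{17}
$$

Under (17) we have $\omega_d/\lambda=(d+2)(1+\tfrac32s)-\sqrt{2d(d+8)s(1+s)}$. This has the sign of

$$
Q_d(s)=(d^2-28d+36)s^2+4(d^2-4d+12)s+4(d+2)^2.
$$

If $d\le4$, then (17) fails for $s\ge2$, so $\omega_d$ has the sign of $2-s$. If $d\ge27$, then (17) always holds and all coefficients of $Q_d$ are positive.

If $5\le d\le26$, the leading coefficient is negative, and $Q_d$ has the single positive root

$$
s_d=\frac{2(d^2-4d+12)+8\sqrt{d(d-1)(d+8)}}{28d-d^2-36}.\tag{18}
$$

Condition (17) holds at $s=2$, so $\omega_d>0$ there and $s_d>2$. It also holds on all of $(0,s_d]$. This is automatic for $d\ge8$, and for $d=5,6,7$ the roots are approximately $2.06$, $2.21$ and $2.40$. Where (17) fails we have $s>2$, and so $\omega_d<0$. This proves the following.

**Theorem 2.** *Assume (H1)–(H2), and define*

$$
\sigma_d^2=\begin{cases}2\lambda,&d\le4,\\ s_d\lambda>2\lambda,&5\le d\le26,\\ +\infty,&d\ge27.\end{cases}
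$$

*The variance decays exponentially if $\sigma<\sigma_d$ and grows exponentially if $\sigma>\sigma_d$. Its rate of decay is (2), and $\omega_d/d\to c_*$ as $d\to\infty$.*

The dimension enters for a simple reason. The variance is carried by rare particles with one unusually large coordinate. Their other $d-1$ coordinates keep contracting, and if there are enough of these, the density around such particles is large and the superlinear drift acts on them.

## 5 Existence of a universal profile

We now show that the front converges to a travelling wave. Fix a unit vector $\mathbf e$ with positive entries such that $c_{\mathbf e}=\mathbf e\cdot\nu>q$, and set $\kappa=q/c_{\mathbf e}\in(0,1)$. We write $z=(R(\tau)+\xi)\mathbf e+z_\perp$ with $z_\perp\perp\mathbf e$. For $d=1$ the transverse factors below are absent.

### 5.1 Estimates near the front

By (5) and (15), $w\le CI_q\,\mathcal U$. This is a superposition of translates of $U$ by $m+s\nu-L\mathbf 1$, with weight $e^{qs}$. Up to a bounded error, such a translation increases $\xi$ by $\mathbf e\cdot m+c_{\mathbf e}s$. Since $\zeta\ge\xi$, (13) gives $U\le C\min\{1,(1+\xi_+)e^{-\xi}\}$. Integrating in $s$ and summing over $m$, we get

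$$
w\le Ce^{-\kappa\xi}\qquad\text{for all }z\text{ and }\tau\ge\tfrac12.\tag{19}
$$

Now fix $N$ and let $\xi\ge-N$. Then $\zeta_+\le\xi_++C(1+|z_\perp|^2/\tau)$ and $E\le e^{-\xi-|z_\perp|^2/4\tau}$. Hence

$$
U\le C(1+\xi_+)e^{-\xi}e^{-|z_\perp|^2/8\tau}.
$$

This bound passes to the superposition, because $(1+\mathbf e\cdot m+s)e^{-\mathbf e\cdot m-(c_{\mathbf e}-q)s}$ has finite total mass in $(m,s)$.

By (10) and (19), $u$ is bounded on every region $\{\xi\ge-N\}$. There $w$ solves the linear equation $\mathcal Lw=-u^\alpha\mathcal Dw$ with bounded coefficients. By the interior gradient estimate, $u(z,\tau)$ is at most a constant times the supremum of $w$ on $B_1(z)\times[\tau-\frac12,\tau]$. Altogether,

$$
w+u\le C_N(1+\xi_+)e^{-\xi}\,\varpi(z_\perp,\tau)\qquad\text{for }\xi\ge-N,\ \tau\ge1.\tag{20}
$$

Here $\varpi(\cdot,\tau)$ is an average of translates of $e^{-|z_\perp|^2/9(\tau+\tau_0)}$. In particular,

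$$
0\le\varpi\le1,\qquad\int\varpi(z_\perp,\tau)\,dz_\perp\le C\tau^{\frac{d-1}2}.\tag{21}
$$

### 5.2 Amplitude of the tail

Fix $y$ with $\xi=\mathbf e\cdot y>0$, and let $z=R(\tau)\mathbf e+y$. For large $\tau$, put $v=R(\tau)/\tau\in[0,2]$. For $1\le s\le\tau$ we consider the moving half-space $\{z':\eta>0\}$, where $\eta=\mathbf e\cdot z'-vs$.

Let $T=\tau-s$, and let $G_T=G_T^1G_T^\perp$ be the heat kernel, split into its longitudinal and transverse factors. The Dirichlet Green function of $\mathcal L$ in the moving half-space is

$$
\mathcal G=e^TG_T(z-z')\big(1-e^{-\xi\eta/T}\big).
$$

Since $w$ and $u$ are bounded there, Green's formula gives

$$
w(z,\tau)=\int_{\eta>0}\mathcal Gw\big|_{s=1}dz'+\int_1^\tau\!\!\int_{\eta=0}\frac\xi Te^TG_T(z-z')\,w\,dz'_\perp ds-\int_1^\tau\!\!\int_{\eta>0}\mathcal Gu^{1+\alpha}dz'ds.\tag{22}
$$

At time $s$ we have $\mathbf e\cdot z'-R(s)=\eta+\varsigma$, where $\varsigma=\ell(\log s-\frac s\tau\log\tau)$. By concavity in $s$ and direct inspection,

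$$
-\ell\le\varsigma\le\ell\min\Big\{\log s,\ \frac{T\log\tau}\tau\Big\}.
$$

Estimate (20) therefore gives

$$
w\le C(1+\varsigma_+)e^{-\varsigma}\varpi\quad\text{on }\eta=0,\qquad u^{1+\alpha}\le Ce^{-\eta-\varsigma}e^{-\alpha\eta/2}\varpi\quad\text{on }\eta>0.
$$

Moreover $\mathbf e\cdot(z-z')=vT+\xi-\eta$ and $1-v^2/4\le\ell\log\tau/\tau$. Expanding the square in the heat kernel, we obtain

$$
e^TG_T(z-z')\,e^{-\eta-\varsigma}\le\Big(\frac\tau s\Big)^\ell e^{-v\xi/2}\,G_T^1(\xi-\eta)\,G_T^\perp(y_\perp-z'_\perp).\tag{23}
$$

Consider first the times $s\ge\tau/2$. We use (23), the bound $\varpi\le1$, and the identities

$$
\int_0^\infty\frac\xi TG_T^1(\xi)\,dT=1,\qquad\int_0^\infty G_T^1(\xi-\eta)\big(1-e^{-\xi\eta/T}\big)dT=\min(\xi,\eta).
$$

These times contribute at most $Ce^{-v\xi/2}(1+\xi\tau^{-1/2}\log\tau)$ to (22) in absolute value, with $C$ independent of $y$.

For $s\le\tau/2$ we have $G_T^1G_T^\perp\le C\tau^{-d/2}$ and $1-e^{-\xi\eta/T}\le2\xi\eta/\tau$. In the coordinates $(\eta,z'_\perp,s)$, the last two integrands in (22) are thus bounded by

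$$
C\xi s^{-\ell}(1+\log s)\,\varpi(z'_\perp,s)\qquad\text{and}\qquad C\xi s^{-\ell}\eta e^{-\alpha\eta/2}\,\varpi(z'_\perp,s).
$$

Both are integrable by (21), since $\ell-\frac{d-1}2=\frac32$. The first integrand in (22) is bounded by $C\xi\eta e^\eta w(z',1)$. It also has an integrable majorant, because by (8) the function $w(\cdot,1)\le w^1(\cdot,1)$ decays faster than any exponential on $\{\mathbf e\cdot z'\ge0\}$.

For fixed $(\eta,z'_\perp,s)$, as $\tau\to\infty$,

$$
z'\to(2s+\eta)\mathbf e+z'_\perp,\qquad\tau^{-1}e^TG_T(z-z')\to(4\pi)^{-d/2}e^{\eta-\xi}.
$$

By dominated convergence, the times $s\le\tau/2$ contribute $a\,\xi e^{-\xi}+o(1)$ to (22), with $a$ independent of $y$. Hence

$$
\limsup_{\tau\to\infty}\big|e^\xi w(R(\tau)\mathbf e+y,\tau)-a\xi\big|\le C\qquad\text{whenever }\xi=\mathbf e\cdot y>0.\tag{24}
$$

The constant $C$ does not depend on $y$. Taking $\xi$ large in (12) shows that $a>0$.

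### 5.3 Identification of the limit

Let $\tau_i\to\infty$. By (10), (19) and interior estimates, a subsequence of $w(R(\tau_i+\tau)\mathbf e+y,\tau_i+\tau)$ converges in $C^{2,1}_{\rm loc}(\mathbb R^d\times\mathbb R)$. With $\xi=\mathbf e\cdot y$, the limit $W$ solves

$$
\mathcal L_{\mathbf e}W:=\mathcal LW-2\partial_{\mathbf e}W=-(\mathcal DW)^{1+\alpha}\tag{25}
$$

and satisfies

$$
0\le W\le Ce^{-\kappa\xi},\qquad0\le\mathcal DW\le C(1+W),\qquad|e^\xi W-a\xi|\le C\ \text{ for }\xi>0.\tag{26}
$$

For fixed $a$ and $C$, the set of solutions of (25)–(26) is compact in $C^{2,1}_{\rm loc}$. It is also invariant under translations in $\tau$ and $y_\perp$. We show that it has only one element.

Let $W_1$ and $W_2$ belong to this set, let $\delta>0$, and put

$$
\Theta=\sup\frac{W_1}{W_2+\delta e^{-\xi}}.
$$

The quotient is bounded for bounded $\xi$. It tends uniformly to $0$ as $\xi\to-\infty$, because $\kappa<1$, and uniformly to $1$ as $\xi\to+\infty$. Suppose that $\Theta>1$. After translating and passing to a limit, we may assume that the supremum is attained.

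At that point, the nonnegative function $Z=\Theta(W_2+\delta e^{-\xi})-W_1$ vanishes. Hence $\mathcal DZ=0$ and $\mathcal L_{\mathbf e}Z\le0$ there. Since $\mathcal De^{-\xi}=(c_{\mathbf e}-q)e^{-\xi}>0$, the first relation gives $\mathcal DW_1>\Theta\,\mathcal DW_2$. Since $\mathcal L_{\mathbf e}e^{-\xi}=0$, we then have

$$
\mathcal L_{\mathbf e}Z=(\mathcal DW_1)^{1+\alpha}-\Theta(\mathcal DW_2)^{1+\alpha}>0,
$$

a contradiction. Thus $W_1\le W_2+\delta e^{-\xi}$ for every $\delta>0$, and $W_1=W_2$ by symmetry.

Consequently the limit does not depend on the sequence $\tau_i$, and by translation invariance it is a function of $\xi$ alone. A shift in $\xi$ reduces (26) to the case $a=1$, with a larger $C$. So $W=\Psi(\xi-\log a)$, where $\Psi$ does not depend on $f_0$ or $\beta$ and solves

$$
\Psi''+2\Psi'+\Psi=\Phi^{1+\alpha},\qquad\Phi=-c_{\mathbf e}\Psi'-q\Psi\ge0.\tag{27}
$$

### 5.4 Tails of the profile

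As $\xi\to+\infty$, the function $(e^\xi\Psi)''=e^\xi\Phi^{1+\alpha}$ is exponentially small by (20). Together with (26), this gives $(e^\xi\Psi)'\to1$, and so $\Phi\sim(c_{\mathbf e}-q)\xi e^{-\xi}$.

For the other end, put $P=e^{\kappa\xi}\Psi$. It is bounded, nonincreasing by (27), and positive for large $\xi$. So it is positive everywhere and has a limit $P_\infty\in(0,\infty)$ at $-\infty$. Let $Y=e^{\kappa\xi/(1+\alpha)}\Phi$ and $\kappa'=\alpha\kappa/(1+\alpha)$. Then (27) reads

$$
Y'=c_{\mathbf e}e^{-\kappa'\xi}\big[(1-\kappa)^2P-Y^{1+\alpha}\big]-(\kappa'+2-2\kappa)Y.
$$

At a zero of $Y$ we would have $Y'>0$, which is incompatible with $Y\ge0$. Hence $\Phi>0$.

Let $Y_*=((1-\kappa)^2P_\infty)^{1/(1+\alpha)}$, fix a small $\varepsilon>0$, and take $\xi$ sufficiently negative. Where $Y\ge Y_*+\varepsilon$ we have $Y'\le-cY^{1+\alpha}$, so $Y$ would blow up at a finite point to the left. Where $Y\le Y_*-\varepsilon$ we have $Y'\ge1$, so $Y$ would become negative to the left. Both are impossible, and therefore $Y\to Y_*$. In summary,

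$$
\Phi(\xi)\sim Y_*e^{-\kappa\xi/(1+\alpha)}\quad(\xi\to-\infty),\qquad\Phi(\xi)\sim(c_{\mathbf e}-q)\,\xi e^{-\xi}\quad(\xi\to+\infty).\tag{28}
$$

Finally, take $\mathbf e=\nu$, so that $c_{\mathbf e}=1$ and $\kappa=q$. Then (26)–(27) involve only $\alpha$ and $q$, and uniqueness for $d=1$ shows that $\Phi$ is the same in all dimensions. The point $z=R(rt)\nu+y$ corresponds to $|x_j|=r^{-q\ell/d}\rho(t)e^{y_j/k}$, and $\nu\cdot y=q^{-1}\log\prod_je^{y_j/k}$. Setting $\varphi(s)=\Phi(q^{-1}\log s)$, we arrive at our last result.

**Theorem 3.** *Assume (H1)–(H2) and fix an occupied orthant. For every unit vector $\mathbf e$ with positive entries and $\mathbf e\cdot\nu>q$, there is $a>0$ such that*

$$
u(R(\tau)\mathbf e+y,\tau)\to\Phi(\mathbf e\cdot y-\log a)\qquad\text{as }\tau\to\infty,
$$

*locally uniformly in $y$. The positive function $\Phi$ does not depend on $f_0$ or $\beta$, and satisfies (27)–(28). In particular, there is $a'>0$ such that*

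$$
f(\rho(t)x,t)\to A^{-1}\varphi\big(a'|x_1\cdots x_d|\big)\qquad\text{as }t\to\infty,
$$

*locally uniformly in the open orthant. The profile $\varphi$ depends only on $\alpha$ and $q$, and*

$$
\varphi(s)\sim Y_*s^{-1/(1+\alpha)}\quad(s\to0),\qquad\varphi(s)\sim\frac{1-q}{q}\,s^{-1/q}\log s\quad(s\to\infty).
$$

The singularity at zero is the one that carries a constant flux of mass into the condensate. The exponent of the tail, $1/q=\sqrt{2+2\lambda/\sigma^2}$, is selected by the front and does not involve the nonlinearity.

## 6 The marginal-based method

In the marginal-based method of [4], with the same coefficients and a fixed consensus point, each marginal solves (1) with $d=1$. The one-dimensional case of Theorems 1–3 therefore applies, whatever the dimension of the search space. The threshold remains $\sigma^2=2\lambda$. By (17), the rate of the variance improves on classical CBO only for $\sigma^2<2\lambda/7$.

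The table compares this with the full-density model. The rates are computed from (2) at $\lambda=1$ and $\sigma^2=1/4$, the values of the one-dimensional tests in [4].

| Model | Threshold $\sigma_d^2/\lambda$ | Rate of the variance |
|---|---|---|
| Classical CBO, any $d$ | 2 | 1.750 |
| Marginal-based, any $d$ | 2 | 1.753 |
| Full density, $d=4$ | 2 | 2.77 |
| Full density, $d=5$ | 2.06 | 3.25 |
| Full density, $d=10$ | 3.24 | 5.89 |
| Full density, $d=20$ | 12.01 | 11.54 |
| Full density, $d=26$ | 147.3 | 14.99 |
| Full density, $d=27$ | $\infty$ | 15.57 |

The much faster decay in the simulations of [4] is thus not the large-time behaviour of the mean-field equation. It presumably comes from the finite number of particles and bins.

One can also use the joint marginals of disjoint blocks of coordinates. Each block then solves (1) in its own dimension. By Theorem 2, blocks of size five are the smallest that raise the threshold, and blocks of size 27 the smallest that remove it.

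## 7 Conclusions and perspectives

Outside its condensate, the superlinear CBO model is governed by a pulled front. The front fixes the contraction scale, the limiting profile and the order of every moment. The exponent $\alpha$ shapes the profile near the condensate but affects none of the rates, whereas the dimension decides how much noise the variance can withstand.

Our results concern the local mean-field equation with a fixed consensus point, which includes the self-consistent problem for even data and costs. They do not cover a moving consensus point, since translations do not commute with integration along rays. Nor do they cover finitely many particles or a fixed mollifier. The gain in high dimension comes from thin regions near the coordinate hyperplanes, so it would be useful to know for how long a given density estimator can reproduce it.
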